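\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\def\Ex{\mathbb{E}}
\def\ii{\mathrm{i}}
\def\cR{\mathcal{R}}
\def\cF{\mathcal{F}}
\def\bx{\mathbf{x}}
\def\bu{\mathbf{u}}
\def\bV{\mathbf{V}}

\title{Multi-Agent Reinforcement Learning with Hidden Control Actions: The Network-Average Cost Resolves the Optimal Value to $N^{-2/3+o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper studies the model behind the $\mathcal{QD}$-learning algorithm of Kar, Moura and Poor, in which $N$ agents incur private random costs under the actions of a remote controller. Their convergence theorem assumes that the agents are told the actions. We determine what can be learned from the states and the network-average cost when they are not. Suppose that the costs are bounded and conditionally independent, that each action is played with frequency $N^{-o(1)}$, and that actions with different transition laws have separated average costs. With at least $(\ln N)^{9}$ actions, the smallest worst-case limiting error in the optimal value function is then $N^{-2/3+o(1)}$. For the lower bound we construct two Markov decision processes whose optimal values are this far apart, and whose observations have exactly the same law under uniform exploration. The upper bound, which is below the $N^{-1/2}$ scale of the cost fluctuations, is attained by agents that communicate only through average consensus. The exponent is caused by averaging: on the same hard instances, the individual costs give error $N^{-1+o(1)}$.
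\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Kar, Moura and Poor~\cite{KMP} consider $N$ agents that respond differently to a global state and to the actions of a remote controller. The agents seek the optimal value function $\bV^{\ast}$ for the network-average cost. A center that receives this average in every time slot can find $\bV^{\ast}$ by $Q$-learning~\cite{Watkins,Tsitsiklis}. The main theorem of~\cite{KMP} shows that $\mathcal{QD}$-learning, which replaces the center by consensus over a sparse random network, does the same. Both methods file each observation under the action that produced it. The authors of~\cite{KMP} name this as a possible limitation and suggest that the controller broadcast its actions.

This paper asks how much of their conclusion survives if the controller is silent. One may think of firms that feel the effects of a regulator's unannounced decisions and wish to know how well the regulator could be doing. At each state the observed cost is now drawn from a mixture with one component for each action. When the agents' costs are independent given the action, each component has width of order at most $N^{-1/2}$, so concentration locates the cheapest action to about that accuracy. When the costs are also binary and identically distributed, the mixture is binomial, and $m$ actions are identified exactly once $N\geq 2m-1$~\cite{Teicher}. We show that for heterogeneous agents neither answer is correct. The limit is $N^{-2/3+o(1)}$, and no amount of data or computation overcomes it.

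Later work on distributed $Q$-learning, such as~\cite{LimLee,Maity}, gives finite-time guarantees and keeps the actions visible. For a single learner without action labels, Chang, Gupta and Gupta~\cite{Chang} prove that $Q$-learning succeeds if it is given labels that refine the true actions. Schur~\cite{Schur} obtains identifiability from a diverse set of demonstrators, and Bian, Zhou and Cui~\cite{Bian} treat off-policy evaluation with imperfectly measured actions. The closest statistical results identify a mixture of $m$ product distributions from $2m-1$ separating coordinates~\cite{Tahmasebi,Gordon}. They use the individual coordinates and do not apply to their sum. For the sum, we know of no earlier upper bound that improves the exponent $1/2$ when the number of actions grows, and of no lower bound with an exponent below $1$.

Our lower bound applies to learners that use the network average, which is the centralized benchmark of~\cite{KMP}, or any other symmetric function of the costs in a slot. A learner that keeps track of which agent incurred which cost does better on our examples, although in the worst case it too fails to recover $\bV^{\ast}$ (Proposition~\ref{prop:ind}). All results concern the limit of infinite data. The constants are large, and we make no claim of computational or sample efficiency.

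The exponent has a short explanation. The logarithm of the moment generating function of the total cost is $\mu z+\sigma^{2}z^{2}/2+O(N|z|^{3})$. On the diagonals of the complex plane the quadratic term is purely imaginary. An unknown variance therefore cannot mask the smallest mean there, until the cubic term becomes significant at $|z|\approx N^{-1/3}$. This resolves the total cost to about $N^{1/3}$. The harder direction is to show that second and third cumulants together can mask the mean \emph{exactly}, with few actions of equal weight.

Several tools in the construction are borrowed. The link between Bernoulli sums and real-rooted polynomials is classical~\cite{Pitman}. Vanishing sums of zero-free holomorphic functions were studied by Bloch and Cartan~\cite{Cartan}, and Eremenko's counterexample to Cartan's conjecture~\cite{Eremenko} hides a small function in the difference of two zero-free ones. Lemma~\ref{lm:absorb} is a real-rooted form of that device. Our weighted Cauchy integral is in the spirit of Berndtsson's division formulas~\cite{Berndtsson}. We combine these tools in an iteration that turns an approximate cancellation near the origin into an exact identity with polylogarithmically many terms.

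Section~\ref{sec:model} describes the model, and Section~\ref{sec:scheme} gives the learning scheme and the main result. Section~\ref{sec:approx} collects three approximation lemmas. The lower and upper bounds are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}, and Section~\ref{sec:conc} lists open questions.

\subsection{Notation}

The letter $C$ and the notation $O(\cdot)$ refer to absolute constants, and ``$N$ large'' means that $N$ exceeds an absolute constant. We write $\ii=\sqrt{-1}$, $d_{\mathrm{TV}}$ for total variation distance, and $\|h\|_{r}=\max_{|z|\leq r}|h(z)|$. A rational function is \emph{real} if its coefficients are real.

\textbf{Classical inequalities}: Let $P$ be a real polynomial of degree at most $K$ with $|P|\leq 1$ on $[-1,1]$. The inequalities of Chebyshev, Bernstein and V.~A.~Markov~\cite{BE} give, respectively,
\begin{equation}
\label{eq:classical}
|P(x)|\leq(2|x|)^{K}\ \ (x\in\mathbb{R},\ |x|\geq 1),\qquad |P'(0)|\leq K,\qquad \max_{[-1,1]}|P^{(b)}|\leq K^{2b}/b!.
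\end{equation}
Let $S$ be a sum of $N$ independent $[0,1]$-valued random variables, with $\Ex S=\mu$. Hoeffding's inequality~\cite{Hoeffding} states that $\Ex e^{\beta(S-\mu)}\leq e^{\beta^{2}N/8}$ for real $\beta$, and that each of the events $S\geq\mu+a$ and $S\leq\mu-a$ has probability at most $e^{-2a^{2}/N}$ for $a\geq 0$. Finally, the time $H_{a}$ at which standard Brownian motion first hits $a\geq 0$ satisfies $\Ex e^{\ii\tau H_{a}}=e^{-a\sqrt{-2\ii\tau}}$, with the principal square root~\cite{KS}.

\section{System Model}
\label{sec:model}

The state $\bx_{t}$ takes values in a finite set $\mathcal{X}$, and the action $\bu_{t}$ in a set $\mathcal{U}$ of size $m$. Under action $u$ at state $i$, the next state has law $p_{i}^{u}$ and agent $n$ incurs a random cost $c_{n}(i,u)\in[0,1]$. Put $\bar{c}(i,u)=N^{-1}\sum_{n}\Ex[c_{n}(i,u)]$. For a discount factor $0<\gamma<1$, the optimal value function of this Markov decision process (MDP) is the fixed point $\bV^{\ast}$ of
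\[
\mathcal{T}_{i}(\bV)=\min_{u\in\mathcal{U}}\Big\{\bar{c}(i,u)+\gamma\sum_{j\in\mathcal{X}}p^{u}_{i,j}V_{j}\Big\}.
\]
The total cost in slot $t$ is $S_{t}=\sum_{n}c_{n}(\bx_{t},\bu_{t})$. An \emph{aggregate scheme} is a sequence of estimates $\widehat{\bV}_{t}$, each a measurable function of $\{\bx_{s}\}_{s\leq t}$, $\{S_{s}\}_{s<t}$ and independent randomness. It has all the data of centralized $Q$-learning except the actions.

\section{Learning with Hidden Actions: Consensus and Model Fitting}
\label{sec:scheme}

We make the following assumptions, in which $0<w\leq 1/m$ is known.

\textbf{(H.1)}: \emph{The pair $(\bx_{t},\bu_{t})$ is adapted to a filtration $\{\cF_{t}\}$, and the costs of slot $t$ are $\cF_{t+1}$-measurable. Given $\cF_{t}$, these $N$ costs and $\bx_{t+1}$ are mutually independent, with the laws prescribed by $(\bx_{t},\bu_{t})$.}

\textbf{(H.2)}: \emph{The Laplacians $L_{t}$ of the undirected communication graphs are i.i.d. Each $L_{t}$ is $\cF_{t+1}$-measurable and independent of $\cF_{t}$, and the second smallest eigenvalue $\lambda_{2}$ of $\Ex[L_{t}]$ is positive.}

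\textbf{(H.3)}: \emph{Almost surely (a.s.), every state is visited infinitely often, and the fraction of those visits on which any given action is played has lower limit at least $w$.}

\textbf{(H.4)}: \emph{If $|\bar{c}(i,u)-\bar{c}(i,v)|<N^{-1/3}$, then $p_{i}^{u}=p_{i}^{v}$.}

\begin{remark}
Assumption~\textbf{(H.2)} is the network model of~\cite{KMP}. The others are stronger than the assumptions made there, and each is needed in some form. Perfectly correlated costs would reduce the problem to $N=1$. Without~\textbf{(H.4)}, two actions with the same cost laws could not be told from a single action with their averaged transition law. Remark~\ref{rem:rare} shows the need for~\textbf{(H.3)}. Subject to~\textbf{(H.3)}, the controller may use any adaptive rule. Uniform random exploration, as in the simulations of~\cite{KMP}, has $w=1/m$.
\end{remark}

Throughout, we put
\begin{equation}
\label{eq:scales}
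\Delta=N^{2/3},\qquad \delta_{N}=16\,w^{-5/6}N^{1/3},\qquad \varepsilon_{N}=\exp(-3N^{1/3}/40).
\end{equation}

\begin{definition}
A \emph{local model} assigns to each $u\in\mathcal{U}$ a weight $w_{u}\geq w$, cost laws $\nu_{u,1},\dots,\nu_{u,N}$ on $[0,1]$, and a law $p_{u}$ on $\mathcal{X}$. The weights sum to one. With $\mu_{u}$ denoting the mean of $\nu_{u,1}\ast\cdots\ast\nu_{u,N}$, we require $p_{u}=p_{v}$ whenever $|\mu_{u}-\mu_{v}|<\Delta$. The \emph{output law} of the model is $\sum_{u}w_{u}\,(\nu_{u,1}\ast\cdots\ast\nu_{u,N})\otimes p_{u}$.
\end{definition}

Under weak convergence the local models form a compact metrizable space, on which the output law is continuous. Fix a dense sequence in this space.

\textbf{The scheme}: For each slot $s$, let $\mathbf{y}_{s}(s+1)\in[0,1]^{N}$ be the vector of costs incurred in that slot. The agents average it by the consensus recursion
\[
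\mathbf{y}_{s}(t+1)=(I_{N}-L_{t}/N)\,\mathbf{y}_{s}(t),\qquad t>s.
\]
At time $t$ and for each state $i$, agent $n$ forms the empirical law of the pairs $(Ny^{n}_{s}(t),\bx_{s+1})$ over the slots $s<t$ with $\bx_{s}=i$. It selects the first local model in the dense sequence whose output law minimizes the bounded-Lipschitz distance to this empirical law to within $1/t$. The selected models, one for each state, define an MDP, and $\bV^{n}_{t}$ is its optimal value function. Until all states have been visited, $\bV^{n}_{t}=\mathbf{0}$. Using $S_{s}$ in place of $Ny_{s}^{n}(t)$ gives an aggregate scheme.

\subsection{Main Result}

\begin{theorem}
\label{th:main}
Let $N$ be large.
\begin{enumerate}
\item[(a)] Let $m\geq(\ln N)^{9}$. There are two MDPs with independent Bernoulli costs and action-independent transitions such that, under uniform random exploration, the process $\{\bx_{t},S_{t}\}$ has the same law in both, while their optimal values differ at every state by at least
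\[
\frac{N^{-2/3-C/\ln\ln N}}{1-\gamma}.
\]
Both systems satisfy~\textbf{(H.1)}, \textbf{(H.3)} and~\textbf{(H.4)}.
\item[(b)] Let $w\geq N^{-1/3}$. Under~\textbf{(H.1)}--\textbf{(H.4)}, every agent $n$ satisfies
\begin{equation}
\label{eq:upper}
\limsup_{t\to\infty}\|\bV^{n}_{t}-\bV^{\ast}\|_{\infty}\leq\frac{16\,w^{-5/6}N^{-2/3}}{1-\gamma}+\frac{e^{-N^{1/3}/20}}{(1-\gamma)^{2}}\quad\text{a.s.}
\end{equation}
The aggregate version of the scheme satisfies the same bound.
\end{enumerate}
\end{theorem}

Let $\mathcal{E}$ be the infimum of the numbers $\epsilon$ for which some aggregate scheme has $\limsup_{t}\|\widehat{\bV}_{t}-\bV^{\ast}\|_{\infty}\leq\epsilon$ a.s. in every system satisfying the assumptions. The estimates have the same law in the two systems of part~(a), so $\mathcal{E}$ is at least half the gap between their values. This gives the exponent.

\begin{corollary}
Fix $\gamma$ and let $N\to\infty$ with $(\ln N)^{9}\leq m\leq 1/w=N^{o(1)}$. Then $\mathcal{E}=N^{-2/3+o(1)}$.
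\end{corollary}

The costs in part~(a) are binary, so $S_{t}$ determines every symmetric function of the costs in slot $t$. Computing other such functions is therefore of no help. For comparison, define $\mathcal{E}_{\mathrm{ind}}$ like $\mathcal{E}$, but for schemes that see every individual cost and for systems with action-independent transitions.

\begin{proposition}
\label{prop:ind}
If $2\leq m\leq N+1$, then $\frac{1}{2}\sum_{j=2}^{m}\frac{1}{j}\leq N(1-\gamma)\,\mathcal{E}_{\mathrm{ind}}\leq\ln\frac{1}{w}$.
\end{proposition}

\section{Intermediate Approximation Results}
\label{sec:approx}

The first two lemmas serve the lower bound, and the third serves the upper bound.

\begin{definition}
For $\eta>0$, a real polynomial $P$ is \emph{$\eta$-admissible} if $P(0)=1$ and all its roots are real and of modulus at least $\eta$.
\end{definition}

Products of $\eta$-admissible polynomials are $\eta$-admissible. A polynomial that is small enough near the origin is a difference of two of them.

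\begin{lemma}
\label{lm:absorb}
Let $0<\eta\leq r$ and let $d\geq 2$ be even. Let $g$ be a real polynomial of degree at most $d$ with $g(0)=0$ and $M=\max_{[-2r,2r]}|g|<e^{-d\eta/r}$. Then $|g'(0)|\leq 1/\eta$, and there is an even polynomial $T$ of degree $d$ such that $T$ and $T+g$ are both $\eta$-admissible.
\end{lemma}
\begin{IEEEproof}
By~\eqref{eq:classical}, $|g'(0)|\leq dM/(2r)\leq 1/\eta$, and $|g(z)|\leq M\max(1,|z|/r)^{d}$ for all real $z$. Define an even polynomial of degree $d$ by
\[
U(z)=\tfrac12\big[(1+y/r)^{d}+(1-y/r)^{d}\big],\qquad y^{2}=\eta^{2}-z^{2}.
\]
Then $1\leq U(0)\leq e^{d\eta/r}$, and we take $T=U/U(0)$.

For real $|z|\geq\eta$, write $z^{2}=\eta^{2}+r^{2}\tan^{2}\phi$ with $0\leq\phi<\pi/2$. We have $U(z)=\cos(d\phi)/\cos^{d}\phi$ and $1/\cos\phi\geq\max(1,|z|/r)$. Hence
\[
\big|U(0)\cos^{d}\phi\,(T+g)(z)-\cos(d\phi)\big|\leq MU(0)<1.
\]
The signs of $T+g$ thus alternate along $\phi=k\pi/d$, $0\leq k<d/2$, followed by any $\phi$ close enough to $\pi/2$. This gives $d/2$ roots in each of $(\eta,\infty)$ and $(-\infty,-\eta)$, which accounts for all the roots. The case $g=0$ covers $T$.
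\end{IEEEproof}

The next lemma replaces a long range of exponents by a few short blocks.

\begin{lemma}
\label{lm:blocks}
Let $b\leq K$ and $H\geq 32K^{2}/b$ be positive integers. There is a set $\mathcal{B}\subset[-H,H]$, formed by at most $33K^{2}/b^{2}$ blocks of $b$ consecutive integers, with the following property. For each integer $|j|\leq H$ there are reals $\{\alpha_{k}\}_{k\in\mathcal{B}}$ with $\sum_{k}|\alpha_{k}|\leq H^{b}$ and
\[
\Big|e^{j\xi}-\sum_{k\in\mathcal{B}}\alpha_{k}e^{k\xi}\Big|\leq 2H^{b}e^{-K+3H|\xi|}\qquad\text{for all }\xi\in\mathbb{C}.
\]
\end{lemma}
\begin{IEEEproof}
Put $\kappa=Hb^{2}/(16K^{2})$, so that $2b\leq\kappa\leq H/16$. Cut $[-H,H]$ into $\lceil 2H/\kappa\rceil$ equal intervals. Each has length between $\kappa/2$ and $\kappa$, so we may choose one block in each.

Let $P$ be a real polynomial of degree at most $K$, and let $M=\max_{[-H,H]}|P|$. On each interval, interpolate $P$ at the chosen block. The moduli of the Lagrange basis polynomials sum to at most $(2\kappa)^{b-1}/(b-1)!\leq H^{b-1}$ there. By~\eqref{eq:classical}, the interpolation error is at most
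\[
\frac{\kappa^{b}}{b!}\cdot\frac{K^{2b}}{b!\,H^{b}}\,M\leq(e^{2}/16)^{b}M\leq M/2.
\]
Thus $M\leq H^{b}\max_{\mathcal{B}}|P|$. By the Hahn--Banach theorem there are reals $\alpha_{k}$ with $\sum_{k}|\alpha_{k}|\leq H^{b}$ and $P(j)=\sum_{k}\alpha_{k}P(k)$ for all such $P$. The Taylor terms of order at most $K$ in $\xi$ therefore cancel. The others contribute at most $(1+H^{b})\sum_{p>K}(H|\xi|)^{p}/p!\leq 2H^{b}e^{-K}e^{eH|\xi|}$.
\end{IEEEproof}

The last lemma gives a test function that detects a given mean whatever the variances of the competing components.

\begin{lemma}
\label{lm:test}
Fix $\mu_{0}$ and $\sigma_{0}^{2}$, and put $\epsilon=w/32+\varepsilon_{N}$. There is a bounded measurable $F:[0,N]\to\mathbb{R}$ such that every sum $S$ of $N$ independent $[0,1]$-valued random variables, with mean $\mu$ and variance $\sigma^{2}$, satisfies:
\begin{enumerate}
\item[(i)] $\Ex F(S)\geq 1-\epsilon$ if $(\mu,\sigma^{2})=(\mu_{0},\sigma_{0}^{2})$;
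\item[(ii)] $\Ex F(S)\geq-\epsilon$ if $\mu\geq\mu_{0}$;
\item[(iii)] $\Ex F(S)\leq w/2+\epsilon$ if $\mu\geq\mu_{0}+\delta_{N}$;
\item[(iv)] $|\Ex F(S)|\leq\epsilon$ if $\mu\leq\mu_{0}-\Delta/2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
A centered summand $Z$ of variance $v\leq 1/4$ has $|\Ex e^{zZ}-1-vz^{2}/2|\leq|z|^{3}/20$ for complex $|z|\leq 1/2$. Taking logarithms and summing gives
\begin{equation}
\label{eq:cumulant}
\Ex e^{z(S-\mu)}=\exp\big(\sigma^{2}z^{2}/2+\vartheta N|z|^{3}\big),\qquad|\vartheta|\leq 1.
\end{equation}
For real $\tau$ let $z(\tau)=-\sqrt{-2\ii\tau}$, so that $z(\tau)^{2}/2=-\ii\tau$ and $\operatorname{Re}z(\tau)=-\sqrt{|\tau|}$. With $\Omega=(w/N)^{2/3}/32$, define
\[
f(y)=\frac{1}{\Omega}\int_{-\Omega}^{\Omega}\Big(1-\frac{|\tau|}{\Omega}\Big)\exp\big(z(\tau)(y-\mu_{0})+\ii\tau\sigma_{0}^{2}\big)\,d\tau .
\]
This function is real, because changing the sign of $\tau$ conjugates the integrand. Let $F(y)=f(y)$ for $y\geq\mu_{0}-\Delta/4$, and $F(y)=0$ otherwise.

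Suppose that $a=\mu-\mu_{0}\geq 0$. On the range of integration, $N|z(\tau)|^{3}\leq w/64$ and $|e^{az(\tau)}|\leq 1$. By~\eqref{eq:cumulant}, $\Ex f(S)$ is within $w/32$ of
\[
\Psi=\frac{1}{\Omega}\int_{-\Omega}^{\Omega}\Big(1-\frac{|\tau|}{\Omega}\Big)e^{az(\tau)+\ii\tau(\sigma_{0}^{2}-\sigma^{2})}\,d\tau
=\Ex\Big[\operatorname{sinc}^{2}\frac{\Omega(H_{a}+\sigma_{0}^{2}-\sigma^{2})}{2}\Big].
\]
Here $\operatorname{sinc}x=(\sin x)/x$, and we used $e^{az(\tau)}=\Ex e^{\ii\tau H_{a}}$. Thus $\Psi\geq 0$, with $\Psi=1$ in case~(i). In case~(iii),
\[
\Psi\leq\frac{2}{\Omega}\int_{0}^{\infty}e^{-a\sqrt{\tau}}\,d\tau=\frac{4}{a^{2}\Omega}\leq\frac{w}{2}.
\]

It remains to account for the truncation. Let $\beta=N^{-1/3}$. Since $\sqrt{\Omega}\leq\beta/5$, we have $|f(y)|\leq\max(1,e^{\beta(\mu_{0}-y)/5})$. In particular, $|f(y)-F(y)|\leq e^{-N^{1/3}/5}e^{\beta(\mu_{0}-y)}$ for all $y$. For $a\geq 0$, Hoeffding's inequality gives $\Ex|f(S)-F(S)|\leq e^{-N^{1/3}/5+N^{1/3}/8}=\varepsilon_{N}$, which proves (i)--(iii). For~(iv), note that $|F|\leq e^{N^{1/3}/20}$ and that $F(S)\neq 0$ with probability at most $e^{-N^{1/3}/8}$.
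\end{IEEEproof}

\section{The Lower Bound}
\label{sec:lower}

Section~\ref{sub:poly} reduces Theorem~\ref{th:main}(a) to an identity between polynomials. Section~\ref{sub:refine} shows how to improve an approximate identity, and Section~\ref{sub:exact} makes it exact. Throughout, $N$ is large, $\ell=\ln N$ and $\eta=\ell^{-13}$, and \emph{admissible} means $\eta$-admissible.

\subsection{Lower Bound: Polynomial Formulation}
\label{sub:poly}

If the costs are independent Bernoulli variables with means $(1+\theta_{n})/2$, their sum satisfies
\begin{equation}
\label{eq:gf}
\Ex\big[(1+z)^{S}(1-z)^{N-S}\big]=\prod_{n=1}^{N}(1+\theta_{n}z).
\end{equation}
The polynomials $(1+z)^{k}(1-z)^{N-k}$, $0\leq k\leq N$, are linearly independent. Hence two mixtures of such sums have the same law if the corresponding mixtures of the products in~\eqref{eq:gf} agree. If $P$ is admissible of degree at most $N$, then $P(\eta z)$ is such a product with all $\theta_{n}\in[-1,1]$, and the associated sum has mean $(N+\eta P'(0))/2$. We will establish the following.

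\begin{lemma}
\label{lm:identity}
For $m\geq\ell^{9}$ there are admissible polynomials $P_{1},\dots,P_{m},Q_{1},\dots,Q_{m}$ of degree at most $N$, and a number $D\geq N^{1/3-C/\ln\ell}$, such that
\[
\sum_{u=1}^{m}P_{u}=\sum_{u=1}^{m}Q_{u},\qquad P_{1}'(0)=-D,\qquad\min_{u}Q_{u}'(0)\geq-1/\eta .
\]
\end{lemma}

\begin{remark}
\label{rem:rare}
With a very rare action, a much larger gap is easy to hide. Let $Q=\prod_{n}(1+\theta_{n}z)$ with distinct $\theta_{n}<1$ close to one. For small $\alpha>0$, the polynomial $(Q-\alpha(1-z)^{N})/(1-\alpha)$ still has $N$ real roots of modulus greater than one. A system with an action of zero cost, played with probability $\alpha$, can thus imitate one whose actions all cost nearly one. So~\textbf{(H.3)} cannot be relaxed to the condition of infinitely many visits used in~\cite{KMP}. The difficulty in Lemma~\ref{lm:identity} is that all weights are equal.
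\end{remark}

\subsection{Lower Bound: The Refinement Step}
\label{sub:refine}

Define
\[
X=1-z^{2},\qquad Y=\frac{(1+2z)(1-z)^{2}}{(1-2z)(1+z)^{2}},\qquad\Pi=(1-z^{2})^{2}(1-4z^{2}).
\]
The polynomials $\Pi$, $X^{\pm1}\Pi$ and $Y^{\pm1}\Pi$ are admissible, have degree at most $8$, and have zero derivative at the origin. Multiplication by them leaves the mean cost unchanged. For $k\geq 1$ let
\[
\cR_{k}=\{g/\Pi^{k}:\ g\in\mathbb{C}[z],\ \deg g\leq 8k\}.
\]
These vector spaces increase with $k$ and satisfy $\cR_{k}\cR_{k'}\subset\cR_{k+k'}$. For $G\in\{X^{\pm1},Y^{\pm1}\}$ and fixed $|\zeta|<1/2$, both $G$ and $(G(\zeta)-G(z))/(\zeta-z)$ belong to $\cR_{1}$.

Near the origin, $\log X=-z^{2}+O(|z|^{4})$ and $\log Y=4z^{3}+O(|z|^{5})$. Also, $\max(|\cos2\theta|,|\cos3\theta|)\geq\cos(2\pi/5)>0.3$ for all $\theta$. We can therefore fix an absolute constant $r_{0}\in(0,1/4]$ and a division of the plane into finitely many narrow closed sectors with vertex $0$, with the following properties. For $|z|\leq r_{0}$,
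\[
|\log X|\leq 2|z|^{2},\qquad|\log Y|\leq 5|z|^{3}.
\]
Each sector $\Sigma$ carries a function $G_{\Sigma}$ for which one of the following holds at all $\zeta\in\Sigma$ with $|\zeta|\leq r_{0}$:
\begin{equation}
\label{eq:sector}
G_{\Sigma}\in\{X^{\pm1}\}\text{ and }|G_{\Sigma}(\zeta)|\geq e^{|\zeta|^{2}/4},\qquad\text{or}\qquad G_{\Sigma}\in\{Y^{\pm1}\}\text{ and }|G_{\Sigma}(\zeta)|\geq e^{|\zeta|^{3}/4}.
\end{equation}
The function $Y$ is needed to cover the diagonals, along which $\operatorname{Re}z^{2}=0$.

\begin{definition}
Let $\Lambda$ be a positive integer and $0<\rho\leq r_{0}$. A real function $E\in\cR_{3\Lambda}$ is \emph{$(\Lambda,\rho)$-small} if
\[
\|E\|_{\rho}\leq e^{-\Lambda\rho^{3}}\qquad\text{and}\qquad|E(z)|\leq e^{30\Lambda|z|^{3}}\ \text{ for }\rho\leq|z|\leq r_{0}.
\]
\end{definition}

The next lemma enlarges the disc on which an error is small, by subtracting a few terms with very small coefficients.

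\begin{lemma}
\label{lm:refine}
Let $E$ be $(\Lambda,\rho)$-small with $\Gamma=\Lambda\rho^{3}\geq 100\ell$. Suppose that $\Lambda'=240\Lambda\leq N$ and $\rho'=\ell^{1/3}\rho\leq\ell^{-2}$, and put $b=\lfloor\Gamma/(10\ell)\rfloor$. Then there are $O(\ell^{8})$ real functions $h_{a}\in\cR_{2b}$, and integers $j_{a},l_{a}$, such that
\[
\sum_{a}\|h_{a}\|_{r_{0}}\leq e^{-\Gamma/2},\qquad 2b+|j_{a}|+|l_{a}|\leq 3\Lambda',
\]
and $\widetilde{E}=E-\sum_{a}h_{a}X^{j_{a}}Y^{l_{a}}$ is $(\Lambda',\rho')$-small.
\end{lemma}
\begin{IEEEproof}
Put $\Gamma'=\Lambda'\rho'^{3}=240\ell\Gamma$, $R=10\rho'$ and $J=\lceil\Lambda'R\rceil$. Then $R<r_{0}$ and $J\leq 11\Lambda'\rho'\leq\Lambda'$. For $|z|\leq r_{0}$,
\begin{equation}
\label{eq:growth}
J|\log X|\leq 22\Lambda'\rho'|z|^{2},\qquad\Lambda'|\log Y|\leq 5\Lambda'|z|^{3}.
\end{equation}
Both quantities are at most $22\Gamma'$ when $|z|\leq\rho'$.

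\emph{Step 1: an expansion with many terms.} Let $B_{\Sigma}=G_{\Sigma}^{J}$ in the first case of~\eqref{eq:sector}, and $B_{\Sigma}=G_{\Sigma}^{\Lambda'}$ in the second. On $\Sigma_{R}=\Sigma\cap\{|\zeta|\leq R\}$ we have $|B_{\Sigma}(\zeta)|\geq e^{\Lambda'|\zeta|^{3}/4}=e^{60\Lambda|\zeta|^{3}}$. Treating $|\zeta|\leq\rho$ and $|\zeta|\geq\rho$ separately, we obtain
\begin{equation}
\label{eq:ratio}
|E/B_{\Sigma}|\leq e^{-\Gamma}\ \text{ on }\Sigma_{R},\qquad|E/B_{\Sigma}|\leq e^{-30\Lambda R^{3}}=e^{-125\Gamma'}\ \text{ on its outer arc}.
\end{equation}
Let $z$ lie in the interior of one of the sets $\Sigma_{R}$. Each $E/B_{\Sigma}$ is holomorphic on $|\zeta|\leq r_{0}$, so Cauchy's formula gives
\begin{equation}
\label{eq:cauchy}
E(z)=\sum_{\Sigma}\frac{1}{2\pi\ii}\oint_{\partial\Sigma_{R}}\frac{B_{\Sigma}(z)}{B_{\Sigma}(\zeta)}\,\frac{E(\zeta)}{\zeta-z}\,d\zeta .
\end{equation}
For $|z|\leq\rho'$, the outer arcs contribute at most $2e^{22\Gamma'-125\Gamma'}$ in total, by~\eqref{eq:growth} and~\eqref{eq:ratio}.

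Each radial segment is traversed twice, in opposite directions. Let $B$ and $\widehat{B}$ belong to its two sectors, and put $\beta=B(z)/B(\zeta)$ and $\widehat{\beta}=\widehat{B}(z)/\widehat{B}(\zeta)$. The combined integrand is $E(\zeta)(\beta-\widehat{\beta})/(\zeta-z)$, which vanishes if $B=\widehat{B}$. Otherwise one of $B,\widehat{B}$ is a power of $X$ and the other a power of $Y$, since a function and its reciprocal cannot both exceed one in modulus on the segment. Write $\beta-\widehat{\beta}=\beta(1-\widehat{\beta})-\widehat{\beta}(1-\beta)$. If $\widehat{B}=G^{p}$, where $G$ is the function of its sector, then
\[
E(\zeta)\frac{\beta(1-\widehat{\beta})}{\zeta-z}=\frac{G(\zeta)-G(z)}{\zeta-z}\sum_{k=0}^{p-1}\frac{E(\zeta)}{B(\zeta)G(\zeta)^{k+1}}\,B(z)G(z)^{k}.
\]
The first factor lies in $\cR_{1}$ and is bounded by an absolute constant for $|z|\leq r_{0}$. The scalar coefficients are at most $e^{-\Gamma}$ in modulus, by~\eqref{eq:ratio} and $|G(\zeta)|\geq 1$. The term $\widehat{\beta}(1-\beta)$ is treated in the same way. Integrating over $\zeta$, and extending to all $|z|\leq\rho'$ by continuity, we find $q_{jl}\in\cR_{1}$ with
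\begin{equation}
\label{eq:dense}
\Big\|E-\sum_{|j|\leq J,\ |l|\leq\Lambda'}q_{jl}X^{j}Y^{l}\Big\|_{\rho'}\leq 2e^{-103\Gamma'},\qquad\sum_{j,l}\|q_{jl}\|_{r_{0}}\leq CNe^{-\Gamma}.
\end{equation}

\emph{Step 2: reduction to few terms.} Let $K=\lceil100\Gamma'\rceil$. Then $K/b=O(\ell^{2})$, and
\[
32K^{2}/b=O(\ell^{2}\Gamma')=O(\ell^{2}\rho'^{2}J)\leq J.
\]
Lemma~\ref{lm:blocks} therefore applies with $H=J$, $\xi=\log X$, and with $H=\Lambda'$, $\xi=\log Y$. Each application uses $O(\ell^{4})$ blocks. Replace every $X^{j}$ and $Y^{l}$ in~\eqref{eq:dense} by its approximation. On $|z|\leq\rho'$, each factor changes by at most $2N^{b}e^{-K+66\Gamma'}$, and each factor, old or new, has modulus at most $N^{b}e^{22\Gamma'}$. Since $N^{2b}\leq e^{\Gamma/5}$ and $N\leq e^{\Gamma/100}$, the whole sum changes by at most
\begin{equation}
\label{eq:change}
CNe^{-\Gamma}\cdot4N^{2b}e^{-K+88\Gamma'}\leq e^{-12\Gamma'}.
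\end{equation}
Group the new terms by the pair $a$ of blocks containing their exponents, and let $j_{a},l_{a}$ be the left ends of those blocks. The sum becomes $\sum_{a}h_{a}X^{j_{a}}Y^{l_{a}}$, with $O(\ell^{8})$ terms. Each $h_{a}$ is a linear combination of the functions $q_{jl}X^{k}Y^{k'}$ with $0\leq k,k'<b$, so $h_{a}\in\cR_{2b}$. As $|X|,|Y|\leq 2$ on $|z|\leq r_{0}$,
\[
\sum_{a}\|h_{a}\|_{r_{0}}\leq CNe^{-\Gamma}N^{2b}4^{b}\leq e^{-\Gamma/2}.
\]
Replacing $h_{a}(z)$ by $(h_{a}(z)+\overline{h_{a}(\bar z)})/2$ makes it real. All the bounds are preserved, because $E$, $X$ and $Y$ are real.

\emph{Step 3: the new error.} Each of $2b$, $|j_{a}|$, $|l_{a}|$ is at most $\Lambda'$, so $\widetilde{E}\in\cR_{3\Lambda'}$. By~\eqref{eq:dense} and~\eqref{eq:change}, $\|\widetilde{E}\|_{\rho'}\leq e^{-\Gamma'}$. For $\rho'\leq|z|\leq r_{0}$, \eqref{eq:growth} gives
\[
|\widetilde{E}(z)|\leq e^{30\Lambda|z|^{3}}+e^{27\Lambda'|z|^{3}}\leq e^{30\Lambda'|z|^{3}},
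\]
as required.
\end{IEEEproof}

\subsection{Lower Bound: Exact Cancellation}
\label{sub:exact}

\begin{IEEEproof}[Proof of Lemma~\ref{lm:identity}]
\emph{Step 1: the initial error.} Set
\[
\Lambda_{0}=\Big\lfloor\frac{N}{100\cdot240^{\ell/\ln\ell}}\Big\rfloor,\qquad\rho_{0}=\Big(\frac{100\ell}{\Lambda_{0}}\Big)^{1/3},\qquad q=\lfloor\log_{2}\ell\rfloor,\qquad D=\Big\lfloor\frac{N^{-101/q}}{4\rho_{0}}\Big\rfloor .
\]
Then $N^{-1/3}\leq\rho_{0}\leq\ell^{-2}$, $D\geq N^{1/3-C/\ln\ell}$, $D\rho_{0}\leq 1/4$ and $Dq\leq\Lambda_{0}$. Define the polynomial $E_{0}$ by
\begin{equation}
\label{eq:E0}
zE_{0}(z)=(1+z)^{D(q-1)}\big((1-z)^{D}-1\big)^{q}=\sum_{k=0}^{q}(-1)^{q-k}\binom{q}{k}A_{k}(z),
\end{equation}
where $A_{k}=(1+z)^{D(q-1)}(1-z)^{Dk}$. Each $A_{k}$ is admissible. Its derivative at the origin is $D(q-1-k)$, which equals $-D$ for $k=q$ and is nonnegative otherwise.

The degree of $E_{0}$ is below $2Dq$, so $E_{0}\in\cR_{3\Lambda_{0}}$. On $|z|=\rho_{0}$ we have $|1+z|^{D}\leq 2$ and $|(1-z)^{D}-1|\leq 2D\rho_{0}$. By the maximum principle,
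\[
\|E_{0}\|_{\rho_{0}}\leq N(4D\rho_{0})^{q}\leq N^{-100}=e^{-\Lambda_{0}\rho_{0}^{3}}.
\]
For $|z|\geq\rho_{0}$ we have $|E_{0}(z)|\leq N2^{q}e^{2Dq|z|}\leq e^{3\ell|z|/\rho_{0}}\leq e^{30\Lambda_{0}|z|^{3}}$. Hence $E_{0}$ is $(\Lambda_{0},\rho_{0})$-small.

\emph{Step 2: iteration.} Apply Lemma~\ref{lm:refine} repeatedly, for as long as the new radius is at most $\ell^{-2}$. The radius starts at $\rho_{0}\geq N^{-1/3}$ and grows by the factor $\ell^{1/3}$, so there are at most $\ell/\ln\ell$ stages. The first parameter consequently stays at most $N/100$, and $\Gamma$ increases from $100\ell$, so every application is legitimate. The last error is $(\Lambda,\rho)$-small for some $\Lambda\leq N/100$ and $\rho\geq\ell^{-3}$. Counting it as one more term, with $j_{a}=l_{a}=0$, we have the exact identity
\begin{equation}
\label{eq:sum}
E_{0}=\sum_{a}h_{a}X^{j_{a}}Y^{l_{a}},\qquad h_{a}\in\cR_{k_{a}}\text{ real},\qquad k_{a}+|j_{a}|+|l_{a}|\leq 3\Lambda,
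\end{equation}
with $O(\ell^{9}/\ln\ell)$ terms.

\emph{Step 3: absorption.} Let $g_{a}=zh_{a}\Pi^{k_{a}}$. This real polynomial vanishes at $0$ and has degree at most $d_{a}=8k_{a}+2\leq 10k_{a}$. On the real interval $[-r_{0},r_{0}]$ we have $|z\Pi^{k_{a}}|<1$. Thus Lemma~\ref{lm:absorb} applies to $g_{a}$, with $r=\varrho/2$, provided that
\[
\|h_{a}\|_{\varrho}\leq e^{-20k_{a}\eta/\varrho}\qquad\text{for some }\varrho\in[2\eta,r_{0}].
\]
For a term produced by Lemma~\ref{lm:refine}, take $\varrho=r_{0}$. The condition holds because $k_{a}=2b\leq\Gamma$, $\|h_{a}\|_{r_{0}}\leq e^{-\Gamma/2}$ and $\eta\leq r_{0}/40$. For the last error, take $\varrho=\rho$ and $k_{a}=3\Lambda$. The condition holds because $60\eta\leq\ell^{-12}\leq\rho^{4}$. We obtain even polynomials $T_{a}$ such that $T_{a}$ and $T_{a}+g_{a}$ are admissible, and $|g_{a}'(0)|\leq 1/\eta$.

By~\eqref{eq:sum}, $W_{a}=X^{j_{a}}Y^{l_{a}}\Pi^{3\Lambda-k_{a}}$ is an admissible polynomial of degree at most $24\Lambda$ with $W_{a}'(0)=0$. Multiply~\eqref{eq:sum} by $z\Pi^{3\Lambda}$, write $g_{a}=(T_{a}+g_{a})-T_{a}$, and use~\eqref{eq:E0}. This gives
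\[
\sum_{q-k\text{ even}}\binom{q}{k}A_{k}\Pi^{3\Lambda}+\sum_{a}T_{a}W_{a}=\sum_{q-k\text{ odd}}\binom{q}{k}A_{k}\Pi^{3\Lambda}+\sum_{a}(T_{a}+g_{a})W_{a}.
\]
Regard the binomial coefficients as multiplicities. The two sides then have the same number of admissible summands, namely $2^{q-1}+O(\ell^{9}/\ln\ell)\leq\ell^{9}$, and all degrees are at most $48\Lambda+2\leq N$. The left side contains $A_{q}\Pi^{3\Lambda}$, whose derivative at the origin is $-D$. Every summand on the right has derivative at least $-1/\eta$ there. Adding copies of the constant polynomial $1$ to both sides brings the number of summands to $m$.
\end{IEEEproof}

\textbf{Proof of Theorem~\ref{th:main}(a)}: In both MDPs the next state is uniform on $\mathcal{X}$. At every state, action $u$ has the Bernoulli costs encoded by $P_{u}(\eta z)$ in the first MDP and by $Q_{u}(\eta z)$ in the second. Under uniform random exploration, \textbf{(H.1)}, \textbf{(H.3)} and~\textbf{(H.4)} hold. The totals $S_{t}$ are i.i.d.\ and independent of the states, and by Lemma~\ref{lm:identity} their law is the same in both systems. In each system $V_{i}^{\ast}=\min_{u}\bar{c}(i,u)/(1-\gamma)$. The two values therefore differ by at least $(\eta D-1)/(2N(1-\gamma))$, which has the stated form after $C$ is enlarged.\hfill$\blacksquare$

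\section{The Upper Bound}
\label{sec:upper}

We first compare models that have the same output law, and then pass to the limit in the scheme. In the first two subsections, $N$ is large and $w\geq N^{-1/3}$. By~\eqref{eq:scales}, $\delta_{N}<\Delta/2$ and $4\varepsilon_{N}/w\leq e^{-N^{1/3}/20}\leq 1/2$.

\subsection{Upper Bound: Models with the Same Output Law}

\begin{lemma}
\label{lm:compare}
Let two local models have the same output law, and mark the second by primes. Let $u$ be an action such that no mean of the first model lies in $(\mu_{u}-\Delta,\mu_{u})$. Then some action $v$ satisfies $\mu'_{v}\leq\mu_{u}+\delta_{N}$ and $d_{\mathrm{TV}}(p_{u},p'_{v})\leq 4\varepsilon_{N}/w$.
\end{lemma}
\begin{IEEEproof}
Take $F$ from Lemma~\ref{lm:test}, with $\mu_{0}$ and $\sigma_{0}^{2}$ the mean and variance of the total cost under $u$. By (i), (ii) and~(iv), its expectation under the first model is at least $w-\epsilon$. If no $\mu'_{v}$ lay in $(\mu_{u}-\Delta/2,\mu_{u}+\delta_{N})$, then by (iii) and~(iv) its expectation under the second would be at most $w/2+\epsilon$. This is impossible, since $\epsilon<w/4$. Fix $v$ with $\mu'_{v}$ in that interval.

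Now condition on the event $|S-\mu_{u}|\leq\Delta/4$. By Hoeffding's inequality it has probability at least $w/2$. Within each model, all actions whose means are at distance less than $\Delta/2$ from $\mu_{u}$ share one transition law, which is $p_{u}$ in the first model and $p'_{v}$ in the second. Under any other action the event has probability at most $\varepsilon_{N}$. The conditional law of the next state, which is the same in both models, is thus within $2\varepsilon_{N}/w$ of both $p_{u}$ and $p'_{v}$.
\end{IEEEproof}

\begin{corollary}
\label{cor:value}
Suppose that two MDPs are given by local models with the same output law at every state. Then their optimal value functions differ by at most the right side of~\eqref{eq:upper}.
\end{corollary}
\begin{IEEEproof}
Let $\bV$ and $\bV'$ be the two value functions, and let $u$ be optimal at state $i$ in the first MDP. An action with mean in $(\mu_{u}-\Delta,\mu_{u})$ would have the same transition law as $u$ and a smaller cost, so there is none. Apply Lemma~\ref{lm:compare}. Since $0\leq V_{j}\leq 1/(1-\gamma)$, the Bellman operator of the second MDP satisfies
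\[
\mathcal{T}'_{i}(\bV)\leq V_{i}+\kappa,\qquad\kappa=\frac{\delta_{N}}{N}+\frac{4\varepsilon_{N}}{w(1-\gamma)}.
\]
Iterating gives $V'_{i}\leq V_{i}+\kappa/(1-\gamma)$ for all $i$. The reverse inequality follows by symmetry.
\end{IEEEproof}

\subsection{Upper Bound: Convergence}

\textbf{Proof of Theorem~\ref{th:main}(b)}: Fix a state $i$. Let $d_{k}(r)$ be the squared distance between the cost vector of the $k$-th visit to $i$, after $r$ consensus rounds, and the constant vector with the same average. The matrices $I_{N}-L_{t}/N$ are doubly stochastic with spectrum in $[0,1]$, so $d_{k}(r)$ is nonincreasing in $r$. The visit times are stopping times, and~\textbf{(H.2)} gives $\Ex[d_{k}(r)]\leq N(1-\lambda_{2}/N)^{r}$. Hence $d_{k}(\lceil\sqrt{k}\rceil)\to 0$ a.s. When $k$ visits have been recorded, all but the last $\sqrt{k}+1$ have had at least $\lceil\sqrt{k}\rceil$ rounds. The bounded-Lipschitz distance between each agent's empirical law and that of the exact pairs $(S_{s},\bx_{s+1})$ therefore tends to zero a.s.

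Let $w_{u}(t)$ be the empirical frequency of action $u$ at state $i$, and let $\pi_{u}$ be the true law of $(S_{s},\bx_{s+1})$ under $(i,u)$. Apply the strong law for bounded martingale differences to a countable dense family of continuous test functions. It shows that the distance between the empirical law and $\sum_{u}w_{u}(t)\pi_{u}$ also tends to zero a.s.

Fix a sample path on which these limits and~\textbf{(H.3)} hold. By compactness, any sequence of times tending to infinity has a subsequence along which, at every state, the frequencies and the selected local models converge. By~\textbf{(H.3)} and~\textbf{(H.4)}, the true laws with the limiting frequencies form a local model, and the empirical laws converge to its output law. The minimized distance thus tends to zero, so the limit of the selected models has the same output law. The optimal value function is continuous in the mean costs and the transition laws. Corollary~\ref{cor:value} now bounds every limit point of $\|\bV^{n}_{t}-\bV^{\ast}\|_{\infty}$. The same argument, without its first paragraph, covers the aggregate scheme.\hfill$\blacksquare$

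\subsection{Comparison: Individual Costs}

\textbf{Proof of Proposition~\ref{prop:ind}}: For the upper bound, fit local models with a common transition law to the empirical law of the whole cost vector and the next state. By the preceding compactness argument, it suffices to compare two models that give this pair the same law. Their transition laws coincide. Let $\mu_{u,n}$ be the mean cost of agent $n$ under action $u$ of the first model. The function $\prod_{n}(1+\mu_{u,n}-c_{n})$ is nonnegative and has expectation one under $u$. Evaluating its expectation in both models gives
\[
w\leq\sum_{v}w'_{v}\prod_{n}(1+\mu_{u,n}-\mu'_{v,n})\leq\max_{v}e^{\mu_{u}-\mu'_{v}}.
\]
By symmetry the smallest means differ by at most $\ln(1/w)$, and the upper bound follows.

For the lower bound, use uniform transitions and uniform exploration. In the first MDP, every action gives agent $n\leq m-1$ a Bernoulli cost of mean $1/(m-n+1)$ and gives the other agents zero cost. The index of the first agent with cost one is then uniform on $\{1,\dots,m-1,\infty\}$. Conditionally on this index the costs remain independent. Take the $m$ conditional laws as the actions of the second MDP. The cost vectors have the same law in both systems, while the smallest mean total costs are $\sum_{j=2}^{m}1/j$ and $0$.\hfill$\blacksquare$

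\section{Conclusion}
\label{sec:conc}

The exact convergence proved for $\mathcal{QD}$-learning cannot be extended to a silent controller by any algorithm. Under~\textbf{(H.1)}--\textbf{(H.4)}, with $(\ln N)^{9}\leq m\leq 1/w=N^{o(1)}$, the network-average cost determines the optimal value to within $N^{-2/3+o(1)}$, and in the worst case no better. Averaging the costs loses nothing in the limit when the actions are visible, but it loses a factor $N^{1/3-o(1)}$ on our examples when they are hidden.

Three questions remain open. For a fixed number of actions we do not know whether $\mathcal{E}=O(1/N)$; Theorem~\ref{th:main}(a) shows that the constant in such a bound would have to grow at least exponentially in $m^{1/9}$. When $m$ is a positive power of $N$, our two bounds no longer have the same exponent. Finally, we have not determined how many samples are needed to approach the limit.

\begin{thebibliography}{99}

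\bibitem{KMP}
S.~Kar, J.~M.~F. Moura, and H.~V. Poor, ``$\mathcal{QD}$-learning: A collaborative distributed strategy for multi-agent reinforcement learning through consensus + innovations,'' \emph{IEEE Transactions on Signal Processing}, vol.~61, no.~7, pp. 1848--1862, 2013. arXiv:1205.0047.

\bibitem{Watkins}
C.~Watkins and P.~Dayan, ``$Q$-learning,'' \emph{Machine Learning}, vol.~8, pp. 279--292, 1992.

\bibitem{Tsitsiklis}
J.~N. Tsitsiklis, ``Asynchronous stochastic approximation and $Q$-learning,'' \emph{Machine Learning}, vol.~16, pp. 185--202, 1994.

\bibitem{Teicher}
H.~Teicher, ``Identifiability of finite mixtures,'' \emph{Annals of Mathematical Statistics}, vol.~34, pp. 1265--1269, 1963.

\bibitem{LimLee}
H.-D. Lim and D.~Lee, ``A finite-time analysis of distributed Q-learning,'' arXiv:2405.14078, 2024.

\bibitem{Maity}
S.~Maity, F.~Zhu, A.~Mitra, and R.~W. Heath~Jr., ``Variance-reduced Q-learning over static and time-varying networks,'' arXiv:2607.21876, 2026.

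\bibitem{Chang}
M.~Chang, A.~Gupta, and S.~Gupta, ``Learning value functions from undirected state-only experience,'' in \emph{International Conference on Learning Representations}, 2022. arXiv:2204.12458.

\bibitem{Schur}
F.~Schur, ``Identifying latent actions and dynamics from offline data via demonstrator diversity,'' arXiv:2603.17577, 2026.

\bibitem{Bian}
Z.~Bian, Y.~Zhou, and Y.~Cui, ``Learning from the unseen: Offline reinforcement learning with hidden actions,'' arXiv:2607.25241, 2026.

\bibitem{Tahmasebi}
B.~Tahmasebi, S.~A. Motahari, and M.~A. Maddah-Ali, ``On the identifiability of finite mixtures of finite product measures,'' arXiv:1807.05444, 2018.

\bibitem{Gordon}
S.~L. Gordon, E.~Jahn, B.~Mazaheri, Y.~Rabani, and L.~J. Schulman, ``Identification of mixtures of discrete product distributions in near-optimal sample and time complexity,'' arXiv:2309.13993, 2023.

\bibitem{Pitman}
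J.~Pitman, ``Probabilistic bounds on the coefficients of polynomials with only real zeros,'' \emph{Journal of Combinatorial Theory, Series A}, vol.~77, pp. 279--303, 1997.

\bibitem{Cartan}
H.~Cartan, ``Sur les syst\`emes de fonctions holomorphes \`a vari\'et\'es lin\'eaires lacunaires et leurs applications,'' \emph{Annales Scientifiques de l'\'Ecole Normale Sup\'erieure}, vol.~45, pp. 255--346, 1928.

\bibitem{Eremenko}
A.~Eremenko, ``A counterexample to Cartan's conjecture on holomorphic curves omitting hyperplanes,'' \emph{Proceedings of the American Mathematical Society}, vol.~124, pp. 3097--3100, 1996.

\bibitem{Berndtsson}
B.~Berndtsson, ``A formula for interpolation and division in $\mathbb{C}^{n}$,'' \emph{Mathematische Annalen}, vol.~263, pp. 399--418, 1983.

\bibitem{BE}
P.~Borwein and T.~Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}. New York: Springer, 1995.

\bibitem{Hoeffding}
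W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol.~58, pp. 13--30, 1963.

\bibitem{KS}
I.~Karatzas and S.~E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd~ed. New York: Springer, 1991.

\end{thebibliography}

\end{document}
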